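# Oracle bounds versus computing time for axis-parallel classification trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much computation is needed to compete with the best decision tree with arbitrary thresholds, given $n$ examples from an arbitrary distribution in dimension $d$. For every integer $1\le h\le\log_2 n$ we construct an aggregated estimator that uses $n^{O(1+d/h)}$ operations per prediction, the number of classes being fixed. For the square and minus-log losses it satisfies an oracle inequality with leading constant one and remainder $O(2^h d\log n/n)$ per leaf. We then show that this exchange of time for accuracy is optimal among statistical query algorithms, up to constants in the exponent. With two classes, a remainder $R\log n/n$ per leaf costs $n^{\Theta(d/\log R)}$ when $(d\log n)^2\le R\le\min(n,2^d)^c$, for a small constant $c$. Finally, when $(2d+1)^h\le n$, we compute in time $n^{O(1+d/h)}$ a single tree that minimizes the CART criterion up to a factor $(2d+1)^h$ on the penalty. Under the Gap Exponential Time Hypothesis, this exponent is optimal up to a factor $O(\log d)$.

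## 1 General setup

### 1.1 Introduction

In this paper we study the computational cost of oracle inequalities for decision trees. Blanchard, Schäfer and Rozenholc [1] proved such inequalities for penalized histograms under three losses. To compute their estimator exactly, they allowed only midpoint cuts, at most $k_{max}$ along each axis. The resulting dynamic program visits at most $n(k_{max}+1)^d$ bins.

The dyadic restriction weakens the oracle. The box $[0,1-2^{-k})^d$ is a leaf of an ordinary tree with $d$ cuts, but it is not a union of fewer than $k^d$ dyadic bins. If all thresholds are allowed, as in CART [2], the dynamic program has $n^{O(d)}$ bins to visit. The dimension thus enters exponentially either in the risk bound or as the degree of the running time.

We show how one cost can be traded for the other. Call $R$ the factor by which the remainder of the oracle inequality exceeds $\log n/n$ per leaf. In the range of $R$ given in Corollary 1, the relation is

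$$\log(\text{time})\cdot\log R\ \asymp\ d\log n .$$

The upper bound is an explicit algorithm, whose output is not a tree. The lower bound holds for statistical query algorithms. Section 2 states these results, together with nearly matching bounds for computing a single tree. Section 3 describes the algorithms, and the appendix contains the remaining proofs.

### 1.2 Related work and novelty of the approach

Exact optimization over dyadic trees goes back to Donoho [3]. For unrestricted thresholds, Chatterjee and Goswami [4] obtained oracle inequalities and a polynomial algorithm on a full lattice, a design that forces $n\ge2^d$. Xu, Ghosh and Tan [5] analyze the exact empirical minimizer under random design. Exact tree optimization is hard in the parameter $d$ [6], and so is finding a single optimal box [7, 8].

We know of no earlier estimator that competes with all trees under an arbitrary design, runs in time $F(d)\,n^{O(1)}$, and has a remainder polynomial in $d$ and polynomially small in $n$. Theorem 1 gives one, with $F(d)=2^{O(d)}$. To our knowledge the trade-off and its lower bound are also new.

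The main tool is Proposition 1. It gives a dictionary of $n^{O(1+d/h)}$ subsets of the sample in which every box is a nonnegative combination of total weight at most $2^{h+1}$. In the classical decompositions used for range searching [9], the number of pieces grows exponentially with $d$. Here the weight does not depend on $d$.

Several ingredients are borrowed.

- The dictionary uses multiplicative reweighting of points, as in Welzl [10].
- The aggregation is the method of specialists [11], with the second-order update of [12] and an online-to-batch average. Specialists on dyadic rectangles were used in [13].
- The single-tree algorithm combines the dynamic program of [1, 3] with recursive grids of the kind used in [14]. Rounding the cuts of a hierarchical partition appears, in the plane, in [15].
- The lower bounds encode an equality by two inequalities, as in [7]. They use the correlation argument of [16] and the grouping of variables found in [17].

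### 1.3 Goals

We observe $n\ge5$ independent pairs $(X_i,Y_i)$ with unknown law $P$ on $[0,1]^d\times\{1,\dots,t\}$, where $t\ge2$. Nothing is assumed about the law of $X$. We want to estimate either the conditional probability distribution (cpd) of $Y$ given $X$ or the Bayes classifier.

The letters $c,C$ denote positive absolute constants, which may change from line to line. In particular, they do not depend on $d$. In upper bounds on running time, elementary operations on real numbers have unit cost.

### 1.4 Bins and trees

A *box* is a product of $d$ intervals. A *model* $m$ is a partition of $[0,1]^d$ into $|m|$ boxes, called bins, and $\mathcal M$ is the set of all models. We write $\mathcal F_m$ for the cpds and $\mathcal C_m$ for the classifiers that are constant on each bin.

A *tree* $T$ is a model obtained by cutting recursively along the axes, at arbitrary thresholds. Its number of leaves is $|T|$.

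### 1.5 Loss functions

A predictor $f$ maps each $x$ to a probability vector on the classes. Let $e_y$ be the $y$-th basis vector of $\mathbb R^t$. The three losses of [1] are

$$\ell_{sq}(p,y)=\|p-e_y\|^2,\qquad \ell_{log}(p,y)=-\log p_y,\qquad \ell_{class}(p,y)=1-p_y .$$

The last is the error probability of a class drawn from $p$. A deterministic classifier $g$ is identified with $x\mapsto e_{g(x)}$. The excess loss is

$$L(f)=E\,\ell(f(X),Y)-\inf_{f'}E\,\ell(f'(X),Y).$$

For $\ell_{sq}$ it is the mean squared distance to the true cpd, and for $\ell_{log}$ it is the mean Kullback-Leibler divergence. For classification we sometimes use the identifiability condition of [1], in which $g^*$ is the Bayes classifier:

$$P(Y=g^*(x)\mid X=x)-\max_{y\ne g^*(x)}P(Y=y\mid X=x)\ \ge\ \eta_0>0\quad\text{for all }x. \tag{1}$$

## 2 Theoretical results

### 2.1 Oracle inequalities for the aggregated estimator

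Fix an integer $1\le h\le\log_2n$ and put

$$\mathrm{pen}_h(m)=2^h\Big(t+\frac dh\Big)\frac{|m|\log n}{n}.$$

Section 3.2 defines an estimator $\widehat f$ for each loss. Computing $\widehat f(x)$ from the sample and from $x$ takes at most $t\,n^{C(1+d/h)}$ operations.

**Square loss and minus-log loss.**

**Theorem 1.** *For $\ell_{sq}$ and for $\ell_{log}$, and for every $P$,*

$$E\,L(\widehat f)\le\inf_{m\in\mathcal M,\ f\in\mathcal F_m}\big(L(f)+C\,\mathrm{pen}_h(m)\big).$$

For example, take $h=\lceil\theta\log_2n\rceil$ with $0<\theta\le1/2$. The remainder is then at most $C(t+d)|m|\log n/n^{1-\theta}$, and the time is at most $t\,2^{Cd/\theta}n^C$. This dependence on $d$ has the same form as that of the algorithm of [1] for binary features.

**Classification loss.** Here the estimator has a parameter $\eta\in(0,1/2]$.

**Theorem 2.** *For $\ell_{class}$ and for every $P$,*

$$E\,L(\widehat f)\le\inf_{m\in\mathcal M,\ g\in\mathcal C_m}\Big(L(g)+\eta+C\,\frac{\mathrm{pen}_h(m)}{\eta}\Big).$$

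*If (1) holds and $\eta=\varepsilon\eta_0$ with $0<\varepsilon\le1/2$, then*

$$E\,L(\widehat f)\le\inf_{m\in\mathcal M,\ g\in\mathcal C_m}\Big((1+4\varepsilon)L(g)+C\,\frac{\mathrm{pen}_h(m)}{\varepsilon\eta_0}\Big).$$

### 2.2 A matching bound for statistical queries

We use the oracle $\mathrm{VSTAT}(n)$ of [16], which models averages over $n$ examples. A query is a function $\varphi(x,y)\in[0,1]$. If its mean under $P$ is $p$, the oracle may return any number within

$$\max\big(1/n,\ \sqrt{p(1-p)/n}\big)$$

of $p$. A *query estimator* receives the point $x$, makes adaptive queries, and outputs $\widehat f(x)$. It may be randomized, and its other computations are free. Its guarantees must hold for all admissible answers.

**Theorem 3.** *Let $t=2$, and let $h$ be an integer with $1\le h\le\min(d/32,\ \frac18\log_2n)$. Consider any of the three losses, and a query estimator that makes at most $n^{d/(32h)}$ queries per prediction. There are a law $P$ and admissible answers for which*

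$$E\,L(\widehat f)\ge\frac{2^h}{32\,n}.$$

*The cpd of $P$ is constant on the leaves of a tree with at most $d+1$ leaves, and (1) holds with $\eta_0=1/2$. The law of $X$ depends only on $n,d,h$.*

Say that an estimator has *overhead* $R$ if, for every $P$,

$$E\,L(\widehat f)\le\inf_{T,\ f\in\mathcal F_T}\Big(L(f)+R\,\frac{|T|\log n}{n}\Big).$$

**Corollary 1.** *There are $c,C>0$ with the following property. Let $t=2$, let the loss be $\ell_{sq}$ or $\ell_{log}$, and suppose that $(d\log n)^2\le R\le\min(n,2^d)^c$. Overhead $R$ is attained with $n^{Cd/\log R}$ operations per prediction. It is not attained by any query estimator that makes at most $n^{cd/\log R}$ queries per prediction.*

*Proof.* If $c$ is small, the hypothesis forces $d$, $n$ and $R$ to be large.

Apply Theorem 1 with $h=\lfloor\frac13\log_2R\rfloor$, which is at most $\min(d,\log_2n)$. The overhead is at most $C2^h(2+d)\le3CR^{5/6}\le R$.

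For the converse, take $h=\lceil2\log_2R\rceil$, which is allowed in Theorem 3. On the laws of that theorem, overhead $R$ would give a loss of at most $R(d+1)\log n/n\le2R^{3/2}/n<2^h/(32n)$. □

### 2.3 Selecting a single tree

Let $\mathcal E_n(T)$ be the least empirical mean loss of a predictor that is constant on the leaves of $T$. Given $\alpha>0$, call a tree $\widehat T$ *$R$-optimal* if

$$\mathcal E_n(\widehat T)+\alpha|\widehat T|\le\min_T\big(\mathcal E_n(T)+R\alpha|T|\big). \tag{2}$$

The case $R=1$ is the global minimization of the CART criterion.

**Theorem 4.** *Let $h\ge1$ be an integer with $(2d+1)^h\le n$. For each of the three losses, every sample and every $\alpha>0$, a $(2d+1)^h$-optimal tree can be computed in $t\,n^{C(1+d/h)}$ operations.*

**Corollary 2.** *Let $(2d+1)^h\le n$ and $K>1$. From $2n$ examples, one can compute in $t\,n^{C(1+d/h)}$ operations a single tree whose predictor satisfies, for the square loss,*

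$$E\,L(\widehat f)\le K\inf_{T,\ f\in\mathcal F_T}\Big(L(f)+C_K(2d+1)^h\,\frac{|T|(t+\log n)}{n}\Big),$$

*where $C_K$ depends only on $K$. The same holds for classification under (1) with known $\eta_0$, with $\mathcal C_T$ in place of $\mathcal F_T$ and the remainder divided by $\eta_0$.*

The *Gap Exponential Time Hypothesis* (Gap-ETH) [18] asserts the following for some $\varepsilon_0,\gamma_0>0$. Given a 3-CNF formula with $v$ variables and $O(v)$ clauses, no algorithm running in time $O(2^{\gamma_0v})$ can tell whether it is satisfiable or every assignment satisfies at most a fraction $1-\varepsilon_0$ of its clauses.

**Theorem 5.** *Under Gap-ETH there is $c>0$ with the following property. Fix $d\ge2$ and $R\ge2$ such that $\kappa=cd/\log(dR)\ge1$. No algorithm running in time $O(n^\kappa)$ computes an $R$-optimal tree, for the classification loss, for every two-class sample and every $\alpha$.*

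For $R=(2d+1)^h$, this excludes an exponent of order $d/(h\log d)$.

## 3 Implementation of the estimators

### 3.1 A dictionary for all boxes

**Proposition 1.** *Let $V\subset\mathbb R^d$ have at most $N$ points, and let $h$ be an integer with $1\le h\le\log_2N$. In $N^{C(1+d/h)}$ operations one can build a list $\mathcal D$ of at most $N^{6+24d/h}$ subsets of $V$, depending only on $V,N,h$, with the following property. For every box $b$ there are coefficients $c_G\ge0$ such that*

$$\mathbb I_b=\sum_{G\in\mathcal D}c_G\,\mathbb I_G\ \text{ on }V,\qquad\sum_{G\in\mathcal D}c_G\le2^{h+1}. \tag{3}$$

**Principle.** We locate the sides of the box one after another, each only approximately. An approximate position leaves some points undecided. We may either refine it, or discard these points and move to the next side.

A point that remains undecided becomes heavier, so later approximations are more accurate around it. The weights ensure that each point needs at most $h$ refinements over all sides together. A fixed fraction of the ways to distribute the refinements then serves each point of the box, and that fraction is at least $2^{-h-1}$.

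**Construction.** Put $D=2d$. Order $V$ by each coordinate, once increasingly and once decreasingly, breaking ties lexicographically. This gives total orders $<_1,\dots,<_D$. For every box, $b\cap V=I_1\cap\dots\cap I_D$, where $I_j$ is an initial segment of $<_j$. Set

$$J=2D+h,\qquad\lambda=N^{2/h}\ge4,\qquad\delta=\frac{\log N}{\lambda J}.$$

A *pattern* is a sequence of $D$ symbols `move` and $H$ symbols `stay` that ends with `move`, where $D\le H\le D+h$. Its length is at most $J$. A *word* is a pattern with an integer index $i\ge0$ attached to each symbol.

A word drives the procedure below. It maintains a set $A$ of surviving points, a set $U\subseteq A$ of undecided points, and counters $k(x)$. The weight of $x$ is $w(x)=\lambda^{k(x)}$.

> **Initialization:** $j=1$, $A=U=V$, and $k\equiv0$.
>
> **Loop on the symbols of the word,** with $i$ the current index:
>
> 1. *Filter.* If $i=0$, set $U=\emptyset$. Otherwise let $W=w(A)$ and, for $x\in U$, let $u(x)=w(\{x'\in U:x'\ge_jx\})$. Put
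> $$Z=\{x\in U:(i-1)\delta W<u(x)\le i\delta W\}.$$
> If $Z$ is empty, stop and output $\emptyset$. Otherwise let $z$ be its largest element for $<_j$. Delete from $A$ all $x\in U$ with $x\ge_jz$, and set $U=Z\setminus\{z\}$.
> 2. *If the symbol is* `stay`, increase $k(x)$ by one for each $x\in U$.
> 3. *If the symbol is* `move`, delete $U$ from $A$, then set $U=A$ and increase $j$ by one.
>
> **Output:** $G=\{x\in A:k(x)=H-D\}$.

The dictionary $\mathcal D$ lists the outputs of all words whose indices sum to at most $2\lambda J$.

*Proof of Proposition 1.*

*Size.* Padding with `stay` shows that there are at most $2^J$ patterns. Each admits at most

$$\binom{\lfloor2\lambda J\rfloor+J}{J}\le\big(e(2\lambda+1)\big)^J\le(8\lambda)^J$$

sequences of indices. Since $16\le N^{4/h}$, we get $|\mathcal D|\le(16\lambda)^J\le N^{6J/h}=N^{6+24d/h}$. After sorting, a word is processed in $O(JN)$ operations. The time bound follows because $d\le N^{d/h}$.

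*Weights.* A filter with $i\ge1$ deletes weight $u(z)>(i-1)\delta W$. It leaves an undecided set of weight $u(\min Z)-u(z)\le\delta W$. A subsequent `stay` adds at most $(\lambda-1)\delta W$. Thus a step multiplies $w(A)$ by at most $1+(\lambda-i)\delta$, and this is also true when $i=0$. After any sequence of at most $J$ steps,

$$w(A)\le N\exp\Big(\lambda\delta J-\delta\sum i\Big)=N^2\exp\Big(-\delta\sum i\Big). \tag{4}$$

This has two consequences. Every $x\in A$ has $\lambda^{k(x)}\le N^2$, so $k(x)\le h$. Also, if $A\ne\emptyset$ then $w(A)\ge1$, so $\sum i\le2\lambda J$. Hence every nonempty output of a word belongs to $\mathcal D$.

*Words guided by a box.* Fix $b$. Given a pattern $\sigma$, choose the index at each step to be

$$i=\big\lceil w(U\setminus I_j)/(\delta W)\big\rceil,$$

with $i=0$ when $U\subseteq I_j$. Call the output $G_\sigma$.

If $i\ge1$, the least element $x^*$ of $U\setminus I_j$ has $u(x^*)=w(U\setminus I_j)$, so $x^*\in Z$. The filter therefore deletes only points outside $I_j$. The points of $U$ below $Z$, which cease to be undecided, lie in $I_j$.

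By induction, $A\setminus U\subseteq I_j$ throughout the treatment of the $j$-th order, so the final set $A$ lies in $b$. Moreover, a point of $b$ can be deleted only by a `move` made while it is undecided.

*Exact coverage.* Let $\Pi_H=\binom{H+D-1}{D-1}$ be the number of patterns with $H$ symbols `stay`. We claim that each $x\in b\cap V$ lies in $G_\sigma$ for exactly $\Pi_D$ patterns $\sigma$.

Call a step *forced* if $x\in U$ after its filter, and *free* otherwise. Whether a step is forced depends only on the earlier symbols. The point $x$ survives exactly when all forced steps are `stay`, and then $k(x)$ is their number. So $x\in G_\sigma$ if and only if all forced steps are `stay` and exactly $D$ free steps are `stay`.

Erasing the forced steps of such a $\sigma$ gives a pattern with $H=D$. Conversely, take a pattern with $H=D$ and run the guided procedure, playing `stay` at forced steps and the next unused symbol at free steps. The point $x$ survives. By (4), at most $h$ of the first $J$ steps are forced, so the $2D$ symbols are used up within $J$ steps. The result is a pattern $\sigma$ with $x\in G_\sigma$. The two operations are inverse to each other, which proves the claim.

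Hence $\mathbb I_b=\Pi_D^{-1}\sum_\sigma\mathbb I_{G_\sigma}$ on $V$. For $H\ge D$ we have $\Pi_{H+1}/\Pi_H=(H+D)/(H+1)\le2$. There are therefore at most $2^{h+1}\Pi_D$ patterns, and (3) follows. □

*Remark.* The dictionary also works in the model of Theorem 3. Let $t=2$, and suppose the law $\mu$ of $X$ is known and has at most $n^2$ support points. This is true of the design in Theorem 3 when $d^h\le n$.

Build $\mathcal D$ on the support and query $P(X\in G,Y=1)$ for each $G$. Put $\rho=2^{h+1}$. By (3) and Cauchy-Schwarz, the answers give $P(X\in b,Y=1)$ for every box $b$ to within $\varepsilon_b=\rho/n+\sqrt{\rho\mu(b)/n}$.

Suppose the true cpd has at most $s$ bins, and select any cpd with at most $s$ bins that is compatible with these values. Each cell $b$ of their common refinement contributes at most $2\min(\mu(b),4\varepsilon_b^2/\mu(b))\le32\rho/n$ to the excess square loss. So $n^{O(1+d/h)}$ queries give a loss of at most $64\cdot2^hs^2/n$.

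### 3.2 The aggregated estimator

To predict at $x$, build $\mathcal D$ on $V=\{X_1,\dots,X_n,x\}$ with $N=n+1$. An *expert* $e$ has a set $G_e\in\mathcal D$, and at time $i$ it proposes a probability vector $\xi_{e,i}$.

For cpd estimation there is one expert per set. It keeps the class counts $n_y$ of those among the first $i-1$ examples that lie in $G_e$.

- For $\ell_{sq}$ it proposes the class frequencies, or the uniform vector if there are no such examples. Put $\psi(r)=r/4$.
- For $\ell_{log}$ it proposes the vector proportional to $(n_y+1)_y$. Put $\psi(r)=r$.

For $\ell_{class}$ there is one expert for each pair $(G,y)$, and it always proposes class $y$. Put $\psi(r)=\eta r-\eta^2r^2$.

All expert weights start at $v_{e,1}=1$. For $x'\in V$ define

$$p_i(x')=\frac{\sum_{e:\,x'\in G_e}v_{e,i}\,\xi_{e,i}}{\sum_{e:\,x'\in G_e}v_{e,i}}.$$

The denominator is positive, by (3) applied to the whole cube. After example $i$, the weight of each expert with $X_i\in G_e$ is multiplied by

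$$\exp\psi\big(\ell(p_i(X_i),Y_i)-\ell(\xi_{e,i},Y_i)\big),$$

and the other weights are unchanged. The prediction is

$$\widehat f(x)=\frac1N\sum_{i=1}^Np_i(x).$$

Once the dictionary is built, this takes $O(tN|\mathcal D|)$ operations.

### 3.3 A dictionary for a single tree

The sets in $\mathcal D$ need not be boxes, so Theorem 4 requires a different dictionary. Replace each coordinate by its rank among the $n_j$ distinct sample values on axis $j$. The root becomes $\prod_j(0,n_j]$. Cuts become $x_j\le a$ with $a$ an integer, and such a cut stands for the real cut at the $a$-th sample value. Let $V$ be the set of sample points and put $\nu=\lceil n^{1/h}\rceil$.

For nonempty $A\subseteq V$, sort $A$ along axis $j$ and select the values at positions $\lceil i|A|/\nu\rceil$, for $1\le i\le\nu$. The *grid* of $A$ on this axis consists of $0$, $n_j$, and the numbers $a-1,a$ for each selected value $a$.

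A *slab* is a set $\{\gamma<x_j\le\gamma'\}$, where $\gamma,\gamma'$ are consecutive grid points and $\gamma'-\gamma\ge2$. There are at most $\nu+1$ slabs per axis. A slab contains no selected value, so it holds fewer than $|A|/\nu$ points of $A$.

A *chain* is a sequence of nonempty sets $A_0=V,A_1,\dots,A_l$, each obtained by intersecting the previous one with one of its slabs. Necessarily $l\le h-1$. Let $\mathcal Q$ be the set of boxes all of whose endpoints come from the grids of a single chain. A *$\mathcal Q$-tree* is a tree with all its cells in $\mathcal Q$.

**Proposition 2.** *If $(2d+1)^h\le n$, then $|\mathcal Q|\le n^{3+8d/h}$. For every tree $T$ there is a $\mathcal Q$-tree $T'$ with $|T'|\le(2d+1)^h|T|$ such that the sample points in each leaf of $T'$ lie in one leaf of $T$.*

*Proof.* We have $n^{1/h}\ge3$, so $\nu+1\le2n^{1/h}$. There are at most $(d(\nu+1))^h\le n^2$ chains. Each offers at most $h(2\nu+2)\le hn^{3/h}$ endpoints per axis. If $h\le2d+1$, then $h^{2d}\le n^{2d/h}$. Otherwise $h^{2d}\le(2d+1)^h\le n$. The bound on $|\mathcal Q|$ follows.

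For the second part we use downward induction on $l$. Let $A_0,\dots,A_l$ be a chain, let $Q$ be a box with endpoints in its grids and $Q\cap V\subseteq A_l$, and let $T$ be a tree on $Q$ with $s$ leaves. We show that $(2d+1)^{h-l}s$ leaves suffice.

Attach a *core* to each node of $T$, starting with $Q$ at the root. Suppose a node cuts axis $j$ at $a$, and let $a^-\le a\le a^+$ be the nearest points of the grid of $A_l$. Divide the node's core into three parts:

- the part with $x_j\le a^-$, which is the core of the left child;
- the part with $x_j>a^+$, which is the core of the right child;
- the part in between, called a *strip*.

After empty boxes are dropped, this gives a $\mathcal Q$-tree. Its leaves are the strips and at most $s$ cores, each core lying in a leaf of $T$.

A leaf $b$ of $T$ meets at most $2d$ strips. Indeed, any strip it meets belongs to an ancestor of $b$, and one of the $2d$ endpoints of $b$ lies strictly inside the corresponding slab. Each endpoint lies strictly inside at most one slab. Along a branch, a slab produces at most one nonempty strip, because all later cores avoid it.

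The restrictions of $T$ to the strips therefore have at most $2ds$ leaves in total. A strip without sample points is kept as a leaf. For any other strip, its slab extends the chain, and the induction hypothesis applies. When $l=h-1$, only the first case occurs. The total number of leaves is at most

$$s+2ds\,(2d+1)^{h-l-1}\le(2d+1)^{h-l}s.\qquad□$$

*Proof of Theorem 4.* Run the dynamic program of [1] on $\mathcal Q$, in order of increasing volume. For each box, compare its cost as a leaf with the sum of the optimal costs of its two parts, over the at most $dn$ cuts whose parts are both in $\mathcal Q$. This minimizes $\mathcal E_n+\alpha|\cdot|$ exactly over $\mathcal Q$-trees, within the stated time. In Proposition 2 we have $\mathcal E_n(T')\le\mathcal E_n(T)$, which gives (2). □

## 4 Discussion and future directions

Dyadic trees make the degree of the running time independent of $d$, and they can be exponentially larger than general trees. Theorem 3 shows that an exponential loss is not peculiar to midpoint cuts. For fixed $a\ge1$ and $n\ge2^d$, a query estimator that makes $n^a$ queries has excess loss $2^{\Omega(d/a)}/n$ on some tree with $d+1$ leaves, once $d$ is large. Theorem 1 attains this order of growth in $d$, up to a factor $\log n$, in time $n^{O(a)}$.

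Several questions remain. Theorem 3 does not cover algorithms that use the sample in other ways, and its design has strongly dependent coordinates. Product designs may be cheaper. For a single tree, Theorems 4 and 5 leave a factor $\log d$ between the exponents. Finally, the constants in our exponents are large, and the aggregated estimator rebuilds its dictionary for each prediction. Both would have to be improved for practical use.

## A Proofs of Theorems 1-3, Corollary 2 and Theorem 5

**A bound common to Theorems 1 and 2.** Let $(X_N,Y_N)$ be an independent test pair, and run the procedure of Section 3.2 on all $N$ pairs. Exchanging pairs $i$ and $N$ changes neither $V$ nor the first $i-1$ examples, so it leaves the function $p_i$ unchanged. By convexity of the loss,

$$E\,\ell(\widehat f(X_N),Y_N)\le\frac1N\sum_{i=1}^NE\,\ell(p_i(X_i),Y_i), \tag{5}$$

with equality for $\ell_{class}$.

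The total weight of the experts never increases. For the first two losses this is Jensen's inequality, since $e^{-\ell_{log}(\cdot,y)}$ and $e^{-\ell_{sq}(\cdot,y)/4}$ are concave on the simplex. For $\ell_{class}$ it follows from linearity and from $e^{z-z^2}\le1+z$ for $|z|\le1/2$. Every expert therefore satisfies

$$\sum_{i:\,X_i\in G_e}\psi\big(\ell(p_i(X_i),Y_i)-\ell(\xi_{e,i},Y_i)\big)\le\Lambda:=\log(t|\mathcal D|). \tag{6}$$

By Proposition 1, $\Lambda\le C(t+d/h)\log n$.

**Proof of Theorem 1.** Fix $G\in\mathcal D$ and a probability vector $p$. Suppose $G$ contains $s\le N$ examples, with class counts $n_y$. We first compare the expert of $G$ with $p$ on these examples.

For $\ell_{log}$, the probabilities that the expert gives to the observed labels have product

$$\binom{s+t-1}{t-1}^{-1}\binom{s}{n_1,\dots,n_t}^{-1}\ \ge\ (N+1)^{-(t-1)}\prod_yp_y^{n_y}.$$

Its total loss thus exceeds that of $p$ by at most $(t-1)\log(N+1)$.

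For $\ell_{sq}$, let $a_k\le2$ be its loss on the $k$-th of these examples. By the updating formula for a sum of squared deviations, the best constant vector has total loss $\sum_k(1-1/k)a_k$. The expert's excess is $\sum_ka_k/k\le2(1+\log N)$.

In both cases, (6) gives

$$\sum_{i:\,X_i\in G}\ell(p_i(X_i),Y_i)\le\sum_{i:\,X_i\in G}\ell(p,Y_i)+4\Lambda+2t\log(N+1).$$

Now fix $f\in\mathcal F_m$. For each bin $b$, take $p$ to be the value of $f$ on $b$, multiply by the coefficients $c_G$ of (3), and sum over $G$. Summing over the bins gives

$$\sum_{i=1}^N\ell(p_i(X_i),Y_i)\le\sum_{i=1}^N\ell(f(X_i),Y_i)+2^{h+1}|m|\big(4\Lambda+2t\log(N+1)\big).$$

Take expectations and apply (5). □

**Proof of Theorem 2.** Fix $g\in\mathcal C_m$ and put $r_i=\ell_{class}(p_i(X_i),Y_i)-\mathbb I_{\{g(X_i)\ne Y_i\}}$. For each bin, apply (6) to the experts that propose the class of that bin, and combine the inequalities by (3). This gives

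$$\sum_{i=1}^N(\eta r_i-\eta^2r_i^2)\le2^{h+1}|m|\Lambda .$$

With (5), we obtain

$$E\,L(\widehat f)-L(g)\le\frac\eta N\sum_{i=1}^NE\,r_i^2+\frac{C\,\mathrm{pen}_h(m)}\eta. \tag{7}$$

The first claim follows from $|r_i|\le1$.

For the second, $|r_i|$ is at most the mass that $p_i(X_i)$ puts outside the class $g(X_i)$. Hence

$$r_i^2\le\big(1-p_i(X_i)_{g^*(X_i)}\big)+\mathbb I_{\{g(X_i)\ne g^*(X_i)\}}.$$

Given all the inputs and the earlier labels, $Y_i$ has law $P(\cdot\mid X_i)$. Condition (1) and the equality in (5) therefore give

$$\frac1N\sum_iE\,r_i^2\le\frac{E\,L(\widehat f)+L(g)}{\eta_0}.$$

Insert this in (7), rearrange, and use $(1+\varepsilon)/(1-\varepsilon)\le1+4\varepsilon$. □

**An encoding used in both lower bounds.** Let $2q\le d$ and write $[M]=\{1,\dots,M\}$. For $S\subseteq[q]$ and $z\in[M]^S$, define a point $x(S,z)$ as follows. For $j\in S$, its coordinates $2j-1$ and $2j$ are $z_j/(M+1)$ and $1-z_j/(M+1)$. All its other coordinates are zero. For $a\in[M]^q$, let

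$$B_a=\Big\{x:\ x_{2j-1}\le\frac{a_j}{M+1},\quad x_{2j}\le1-\frac{a_j}{M+1}\quad\text{for all }j\le q\Big\}.$$

This box is a leaf of a tree with at most $d+1$ leaves, and

$$x(S,z)\in B_a\iff z=a_S. \tag{8}$$

**Proof of Theorem 3.** Set

$$q=h\Big\lfloor\frac d{2h}\Big\rfloor\ge\frac d4,\qquad M=\Big\lfloor\frac{n^{1/h}}2\Big\rfloor,\qquad\beta=\frac{2^h}{4n}.$$

Then $M^{-h}\ge2^h/n$. Since $n^{1/h}\ge256$, we also have $M/4\ge n^{1/(2h)}$.

*The laws.* Divide $[q]$ into $h$ groups of equal size. Draw $S$ by choosing one element uniformly and independently from each group, and draw $z$ uniformly in $[M]^S$. Let $X=x(S,z)$ with probability $\beta M^h\le1/4$, and $X=(1,\dots,1)$ otherwise. Call this law $\mu$. By (8), $\mu(B_a)=\beta$.

Under $P_a$, class 1 has conditional probability $3/4$ on $B_a$ and $1/4$ elsewhere. Under the reference law $P_0$, it has conditional probability $1/4$ everywhere. Each $P_a$ has the properties stated in the theorem.

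Call $a$ and $a'$ *close* if they agree in at least $q/2$ positions. The fraction of vectors close to a given one is at most

$$2^qM^{-q/2}\le n^{-d/(16h)}. \tag{9}$$

The ratio $\mu(B_a\cap B_{a'})/\beta$ is the product of the fractions of agreement in the $h$ groups. If $a$ and $a'$ are not close, this product is at most $2^{-h}$, by the inequality of arithmetic and geometric means. The unit vectors $u_a=\mathbb I_{B_a}/\sqrt\beta$ of $L^2(\mu)$ then satisfy $0\le\langle u_a,u_{a'}\rangle\le2^{-h}$.

*One query.* Say that $\varphi$ *exposes* $a$ if $P_0\varphi$ is not an admissible answer under $P_a$. Put $\Delta(x)=\varphi(x,1)-\varphi(x,2)$ and $p=P_a\varphi$. Then

$$p-P_0\varphi=\frac{\sqrt\beta}2\langle\Delta,u_a\rangle,\qquad p(1-p)\ge\mathrm{Var}_{P_a}\varphi\ge\frac3{16}\|\Delta\|^2 .$$

The last inequality keeps only the conditional variance given $X$. An exposed $a$ therefore satisfies

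$$\langle\Delta,u_a\rangle^2>\frac3{4n\beta}\|\Delta\|^2=3\cdot2^{-h}\|\Delta\|^2 .$$

Take a maximal family of exposed vectors, no two of them close, and let $k$ be its size. The Gram matrix of the corresponding $u_a$ has norm at most $1+k2^{-h}$. Summing the last inequality over the family gives $3k2^{-h}\le1+k2^{-h}$, so $k\le2^{h-1}$. By maximality and (9), one query exposes at most a fraction $2^{h-1}n^{-d/(16h)}$ of all vectors.

*The estimator.* Let the oracle answer $P_0\varphi$ whenever this is admissible, and the exact mean otherwise. Fix a support point $x=x(S,z)$ and the estimator's internal randomness. Consider the run in which every answer is $P_0\varphi$. Since $d\ge32h$, the fraction of vectors exposed by some query of this run is at most

$$2^{h-1}n^{-d/(32h)}\le\frac{2^{h-1}}n\le\frac{M^{-h}}2.$$

For every other $a$, the estimator follows this run and makes one and the same prediction at $x$.

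Let $a$ be uniform. Each of the events $x\in B_a$ and $x\notin B_a$ has probability at least $M^{-h}$. Each keeps probability at least $M^{-h}/2$ once the exposed vectors are removed.

For any prediction, its excess losses against the class probabilities $3/4$ and $1/4$ sum to at least $1/4$. This is a direct computation for $\ell_{sq}$ and $\ell_{class}$, and it follows for $\ell_{log}$ by Pinsker's inequality. The mean excess loss at $x$ is thus at least $M^{-h}/8$.

These points have total mass $\beta M^h$. Hence $E\,L(\widehat f)$, averaged over $a$, is at least $\beta/8=2^h/(32n)$. □

**Proof of Corollary 2.** We use Theorems 1 and 2 of [1] in the following form. Take a fixed countable family of models, with weights $x_m$ satisfying $\sum_me^{-x_m}\le1$, and a penalty $\mathrm{pen}(m)\ge C_K(t|m|+x_m)/n$. The penalized least squares estimator then satisfies

$$E\,L(\widehat f)\le K\inf_m\Big(\inf_{f\in\mathcal F_m}L(f)+2\,\mathrm{pen}(m)+\frac{C_K}n\Big).$$

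Under (1), the same holds for classification over $\mathcal C_m$, with the required penalty divided by $\eta_0$.

Build $\mathcal Q$ on the first $n$ examples. Minimize the penalized loss of the last $n$ examples over $\mathcal Q$-trees, by the dynamic program. There are at most $(4dn)^s$ such trees with $s$ leaves, so we may take $x_m=|m|\log(8dn)$. Since $d\le n$, the result just quoted applies conditionally on the first half, with a penalty of order $|m|(t+\log n)/n$.

It remains to compare $\mathcal Q$-trees with a fixed tree $T$. Put $s=(2d+1)^h|T|$. The losses are bounded by 2, so we may assume $s\le n/2$. Take $T'$ from Proposition 2, and tag each of its leaves with a leaf of $T$ that contains its first-half points. Let $\Delta$ be the probability that a new point receives the wrong tag.

The tagged tree is described by its shape, its directions, its tags, and the indices of the examples that supply its thresholds. There are at most $(8dn|T|)^s\le n^{4s}$ descriptions. For a fixed description, at least $n/2$ first-half examples are independent of the tree it describes. The tree $T'$ tags all first-half examples correctly, so

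$$\Pr(\Delta>u)\le n^{4s}e^{-nu/2}\qquad\text{and hence}\qquad E\Delta\le\frac{Cs\log n}n.$$

Transferring a predictor from $T$ to $T'$ through the tags increases its loss by at most $2\Delta$. This completes the proof. □

**Proof of Theorem 5.** Take a formula with $v$ variables and $n_c=O(v)$ clauses. We may assume that $\varepsilon_0$ is rational. Divide the variables into $q=\lfloor d/2\rfloor$ groups of size $\lceil v/q\rceil$, adding dummy variables if necessary. Identify the assignments of a group with $[M]$, where $M=2^{\lceil v/q\rceil}$. Let $r$ be the least integer such that

$$R(d+1)(1-\varepsilon_0)^r<1.$$

Then $r\le C_0\log(dR)$, where $C_0$ depends only on $\varepsilon_0$.

*The sample.* For each ordered $r$-tuple of clauses, let $S$ be the set of at most $3r$ groups it involves. For each $z\in[M]^S$ satisfying the whole tuple, place an example of class 1 at $x(S,z)$. Let $n_+\le n_c^rM^{3r}$ be the number of these examples.

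Two of them *conflict* if they give different values to a common group. For each conflicting pair, place $n_+$ examples of class 2 at their coordinatewise maximum. The sample size satisfies

$$n\le2n_+^3\le v^{O(1)}\,2^{27rv/d},$$

where the implied constant may depend on the fixed $d$ and $R$. Set $\alpha=((1-\varepsilon_0)n_c)^r/n$.

*Satisfiable formulas.* Let $a$ be a satisfying assignment. By (8), $B_a$ contains $n_c^r$ examples of class 1. It contains none of class 2, since it would then contain both members of a conflicting pair. By (2), an $R$-optimal tree satisfies

$$n\big(\mathcal E_n(\widehat T)+\alpha|\widehat T|\big)\le n_+-n_c^r+R(d+1)n\alpha<n_+ .$$

*Formulas far from satisfiable.* Consider any box. If it contains a conflicting pair, it also contains their maximum, and so it has at least as many examples of class 2 as of class 1. Otherwise its examples of class 1 agree with one common assignment, so there are at most $((1-\varepsilon_0)n_c)^r=n\alpha$ of them.

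In both cases, labelling the box with class 1 instead of class 2 saves at most $n\alpha$ errors. Every tree therefore has $n(\mathcal E_n(T)+\alpha|T|)\ge n_+$.

An $R$-optimal tree thus separates the two cases. Building the sample, running the algorithm and evaluating its output take time

$$v^{O(1)}n^{2\kappa}\le v^{O(1)}\,2^{54\,cC_0v}.$$

For $c<\gamma_0/(54C_0)$, this contradicts Gap-ETH. □
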